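# Online Learning of the Switching Prior in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with $n$ experts when the active expert is redrawn, at hidden times, from an unknown prior. The rate of these switches is one scalar and can be learned on a grid. The prior has $n-1$ parameters and its likelihood is not log-concave, so the usual methods for logarithmic regret take time exponential in $n$.

We give a polynomial-time algorithm that learns both. On a source with $k$ expected segments, its regret is $O(n\log(2+k/n))$, in expectation and with exponential tails. This order is optimal once $k$ exceeds a constant multiple of $n$. The experts are arbitrary, and the guarantee extends to misspecified sources. We also show that an existing linear-time algorithm has vanishing expected regret per segment.

Finally, assuming that noisy parities are hard to learn, no polynomial-time algorithm has regret $\mathrm{poly}(n)\,T^{1-\delta}$ on all individual sequences, at any fixed switching rate strictly between 0 and 1. Typical-case and worst-case universal prediction therefore have different computational complexity for this model.

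# Chapter 1. Introduction

## 1.1 Problem Overview

A model of non-stationarity must say how often the active expert changes and where it goes. Monteleoni [2003] showed how to learn the first of these online. Her algorithm `Learn-`$\alpha$ runs `Fixed-share` [Herbster and Warmuth, 1998] on a grid of switching rates. She asked whether the rest of the transition matrix can also be learned.

A grid grows exponentially with the number of parameters, so the difficulty is computational. It already appears for the matrices

$$\Theta=(1-\alpha)I+\alpha\,\mathbf 1w^\top, \tag{1.1}$$

which keep the current expert with probability $1-\alpha$ and otherwise redraw it from a prior $w$. The prior matters a great deal. If only $r$ experts are ever useful, knowing $w$ can save about $\log(n/r)$ at every switch.

We ask whether an efficient learner can predict almost as well as the filter that knows $\alpha$ and $w$.

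### 1.1.1 Possible Approaches

If the switch times were announced, the likelihood would be a product of linear forms in $w$, one per segment. This is the universal portfolio problem [Cover, 1991], which log-concave sampling solves in polynomial time [Kalai and Vempala, 2002].

With hidden switch times, the likelihood is a sum of exponentially many such products. It can be integrated on a grid, or by dynamic programming over counts, in time $T^{O(n)}$. The EM algorithm is faster but may stop at a local optimum.

## 1.2 Related Work

### 1.2.1 Online Learning

Koolen and de Rooij [2013] survey hidden Markov priors on expert sequences and extend Monteleoni's relative loss bound. The closest efficient algorithms are those that track a small pool of experts [Bousquet and Warmuth, 2002; Koolen *et al.*, 2012; Robinson and Herbster, 2021]. Their bounds hold on every sequence. They exceed the ideal code length by a term that grows with the number of switches, so they do not give vanishing regret against (1.1).

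### 1.2.2 Information Theory and Statistics

Han, Jiang and Wu [2024] attain the optimal prediction risk for hidden Markov models, in time exponential in the number of parameters. They also prove cryptographic lower bounds, following Mossel and Roch [2005].

In statistics, learning the prior of a change point model is an empirical Bayes problem [Yao, 1984], often handled by EM [Fan and Mackey, 2017]. Moment methods [Kontorovich *et al.*, 2013] are efficient, but rely on fixed, well-conditioned emission laws. Our experts may depend on the past in any way, and $w$ need not be identifiable.

## 1.3 Our Approach

The forward recursion for (1.1) is nonlinear in $w$ only because each step divides by the model's own forecast. We divide by the *learner's* forecast instead. This gives a statistic that is linear in $w$. We prove that its logarithm, summed over the hidden switch times, bounds the regret. We then control it with a log-concave weighting of the simplex.

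The substitution has precedents in pseudo-linear regression [Ljung, 1977] and in sleeping experts, which copy the learner's forecast [Koolen *et al.*, 2012]. The statistic has the Shiryaev–Roberts form [Roberts, 1966], and the weighting is modeled on Cover's. The regret bound, the weight update and their analysis are, to our knowledge, new.

The results give the following picture for matrices $(1-\alpha)I+\alpha W$. The hardness entries are conditional.

| Unknown | Sequences drawn from the model | All sequences |
|---|---|---|
| $\alpha$ only | polynomial time | polynomial time [Monteleoni, 2003] |
| $\alpha$, and $W$ of rank one | **polynomial time, optimal order** (Theorem 1) | **hard** (Theorem 3) |
| $\alpha$, and $W$ of rank two | hard (Proposition 3.2.1) | hard |

# Chapter 2. Approach and Analysis

## 2.1 Switching Sources

Outcomes $y=(y_1,\dots,y_T)$ lie in a finite alphabet $\mathcal Y$. The horizon is known, $n,T\ge2$, and logarithms are natural.

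We allow an expert's forecast to depend on when its segment began. In round $t$, expert $i$ supplies a distribution $P_t(\cdot\mid i,s)$ for each $0\le s<t$, to be used if the segment began in round $s+1$. These forecasts are arbitrary functions of past outcomes, and are revealed only in round $t$. An *ordinary* expert ignores $s$. Ordinary experts give the model (1.1).

The source $P_{\alpha,w}$ works as follows.

1. A set $S$ contains $T$, and contains each of $1,\dots,T-1$ independently with probability $\alpha$. It cuts time into segments $(s,t]$.
2. Each segment receives an independent label $i\sim w$. We write $\sigma$ for the resulting set of triples $(s,t,i)$.
3. Each outcome is drawn from the forecast of its segment's expert.

Put $\alpha_0=\alpha_T=1$ and $\alpha_t=\alpha$ otherwise. Define

$$b(s,t)=\alpha_s(1-\alpha)^{t-s-1},\qquad k=\sum_{t=1}^T\alpha_t=1+\alpha(T-1).$$

Thus $k$ is the expected number of segments, and

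$$P_{\alpha,w}(y)=\sum_\sigma\ \prod_{(s,t,i)\in\sigma} b(s,t)\,w_i\prod_{j=s+1}^tP_j(y_j\mid i,s). \tag{2.1}$$

The learner sees the experts' forecasts and announces a strictly positive distribution $q_t$. Write $Q(y)=\prod_tq_t(y_t)$. The cumulative losses are $L_T(\mathtt{alg})=-\log Q(y)$ and $L_T(\alpha,w)=-\log P_{\alpha,w}(y)$. The regret is

$$\mathcal R=L_T(\mathtt{alg})-L_T(\alpha,w).$$

### 2.1.1 Existing Bounds

For uniform $w$, Monteleoni [2003] bounds the cost of using rate $\alpha$ instead of the best rate $\alpha^*$ by $(T-1)D(\alpha^*\|\alpha)$. Her proof writes a likelihood ratio as a posterior expectation over hidden paths. Our proof begins in the same way.

Against a path with $j$ switches among $r$ experts, the algorithm of Koolen *et al.* [2012] has regret at most

$$r\log n+2j\log\frac{T-1}{j}+(j-r+1)\log r+2(j+1), \tag{2.2}$$

in the form given by Robinson and Herbster [2021]. The factor 2 in the second term means that each switch time is paid for twice.

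## 2.2 A Relative Loss Bound by a Linear Statistic

For any learner, define

$$K(s,t,i)=b(s,t)\prod_{j=s+1}^t\frac{P_j(y_j\mid i,s)}{q_j(y_j)},\qquad m_t(w)=\sum_{s<t}\sum_iw_iK(s,t,i). \tag{2.3}$$

The function $m_t$ is linear in $w$ and is known after round $t$.

**Lemma 2.2.1** *Fix $y$ with $P_{\alpha,w}(y)>0$. Given positive numbers $c(s,t,i)$, let $m_t^c=\sum_{s<t}\sum_iw_iK(s,t,i)c(s,t,i)$. Then, under the posterior law of $\sigma$,*

$$e^{\mathcal R}\ \mathbb E\Big[\prod_{(s,t,i)\in\sigma}\frac{c(s,t,i)}{m^c_t}\ \Big|\ y\Big]\le1. \tag{2.4}$$

*In particular,*

$$\mathcal R\le\sum_{t=1}^T\Pr(t\in S\mid y)\,\log m_t(w). \tag{2.5}$$

**Proof** Dividing (2.1) by $Q(y)$ gives $e^{\mathcal R}=\sum_\sigma\prod w_iK(s,t,i)$. The posterior probability of $\sigma$ is its term in this sum, divided by $e^{\mathcal R}$. The left side of (2.4) therefore equals

$$\sum_\sigma\ \prod_{(s,t,i)\in\sigma}\frac{w_iK(s,t,i)c(s,t,i)}{m^c_t},$$

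summed over $\sigma$ of positive posterior probability. For fixed $t$, these fractions form a probability distribution on pairs $(s,i)$. They are the transition probabilities of a chain that runs backwards from $T$ to $0$, so the sum is at most one. Taking $c=1$ and applying Jensen's inequality gives (2.5). □

### 2.2.1 Interpretation

The lemma holds on every sequence, but the posterior weights in (2.5) depend on $w$ in a complicated way. Under the source, the event $t\in S$ is independent of $y_1,\dots,y_t$. Averaging therefore removes those weights:

$$\mathbb E\,\mathcal R\le\mathbb E\sum_t\alpha_t\log m_t(w).$$

The sum on the right is observable and concave in $w$. It remains to keep it small for all $w$ at once.

## 2.3 Algorithm `Learn-`$w$

Suppose first that $\alpha$ is known. Let $K^-(s,t,i)$ be $K(s,t,i)$ with the factor $j=t$ omitted, and let $m_t^-(w)=\sum_{s<t}\sum_iw_iK^-(s,t,i)$. These are known before round $t$. On the simplex they satisfy

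$$m_1^-=1,\qquad m_{t+1}^-=(1-\alpha_t)m_t+\alpha_t. \tag{2.6}$$

For $t=T$ we take (2.6) as the definition, so $m^-_{T+1}=1$.

The algorithm maintains a function $G_t$ on the simplex, starting from $G_1=1$. Round $t$ has three steps.

1. Let $\pi_t$ be the probability density proportional to $G_t$, and let $\bar w_t$ be its mean. The ideal forecast is
$$\bar q_t(\cdot)=\frac{1}{m_t^-(\bar w_t)}\sum_{s<t}\sum_i\bar w_t(i)\,K^-(s,t,i)\,P_t(\cdot\mid i,s).$$
2. Announce any positive distribution $q_t$ with
$$\bar q_t\le\Big(1+\frac1{3T}\Big)q_t. \tag{2.7}$$
If $m_t^-(\bar w_t)=0$, any positive distribution is allowed.
3. Observe $y_t$ and set
$$G_{t+1}(w)=G_t(w)\Big(1+\frac{\alpha_t}{6}\big(\sqrt{m_t(w)}-1\big)\Big). \tag{2.8}$$

Each factor in (2.8) is positive and concave, so $\pi_t$ is log-concave. This makes sampling efficient. It also gives the moment bounds that keep the update stable.

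To learn the rate, we use the hierarchy of `Learn-`$\alpha$. Algorithm `Learn-`$(\alpha,w)$ runs one copy of `Learn-`$w$ for each rate $j/(T-1)$, $0\le j\le T-1$. Each copy uses its own forecasts in (2.3). The top level predicts with their Bayesian mixture, under initial weights proportional to $1/((j+1)(j+2))$.

## 2.4 Hierarchical Relative Loss Bound

**Theorem 1 (Main Theorem)** *For any $\zeta\in(0,1)$, `Learn-`$(\alpha,w)$ has a randomized implementation with running time polynomial in $n$, $T$, $|\mathcal Y|$, $\log(1/\zeta)$ and the bit length of the forecasts. Fix any experts. With probability at least $1-\zeta$ over the random seed, the following holds for all $\alpha\in[0,1]$ and all priors $w$:*

$$\mathbb E_{y\sim P_{\alpha,w}}\,e^{\mathcal R/3}\le e^{R/3},\qquad R=45\,n\log\Big(2+\frac kn\Big). \tag{2.9}$$

*Consequently:*

*(a) Under $P_{\alpha,w}$, the expected regret is at most $R$.*

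*(b) Under $P_{\alpha,w}$, the regret exceeds $R+3u$ with probability at most $e^{-u}$.*

*(c) Every distribution $P$ on $\mathcal Y^T$ satisfies $D(P\|Q)\le4\,D(P\|P_{\alpha,w})+R$.*

**Proof** See Appendix A.

The theorem needs no lower bound on the forecasts, on $\alpha$, or on the entries of $w$. The horizon enters the regret only through the expected number of segments.

## 2.5 Comparison with Stochastic Complexity

Stochastic complexity [Rissanen, 1986] suggests a cost of about $\frac n2\log k$ for learning $w$ from $k$ directly observed labels. A standard argument [Davisson *et al.*, 1981] confirms this as a lower bound.

**Proposition 2.5.1** *For $\alpha>0$ there are ordinary experts for which every learner has, for some $w$, expected regret at least $\frac{n-1}2\log\frac{\alpha T}{35n}$.*

**Proof** Let expert $i$ always emit the symbol $i$, and draw $w$ uniformly. The average regret is at least the mutual information $I(w;y)$.

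Given $w$, the indicators of $y_s=i$ and $y_t=i$ have covariance $(1-\alpha)^{|t-s|}w_i(1-w_i)$. So the empirical frequencies estimate $w$ with total mean squared error at most $2/(\alpha T)$.

The first $n-1$ coordinates of $w$ have differential entropy $-\log((n-1)!)\ge-(n-1)\log(n-1)$. By the Gaussian entropy bound, their conditional entropy given $y$ is at most $\frac{n-1}2\log\frac{4\pi e}{(n-1)\alpha T}$. Subtract, and use $4\pi e<35$. □

Theorem 1(a) is thus optimal up to an absolute constant whenever $\alpha T\ge70n$, even among learners with unlimited time.

## 2.6 A Linear-Time Algorithm

Lemma 2.2.1 also applies to algorithms already in use. Take ordinary experts and a known $\alpha>0$. Algorithm `Share-`$\theta$ of Robinson and Herbster [2021], a form of the algorithm of Koolen *et al.* [2012], starts with uniform vectors $v_1=u_1$. It predicts with weights $v_t$, computes their Bayes posterior $v_t^+$, and sets

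$$v_{t+1}=(1-\alpha)v_t^++\alpha u_t,\qquad u_{t+1}=(1-\theta)u_t+\theta v_t^+.$$

An update takes $O(n)$ operations.

**Theorem 2** *Suppose $w$ has at most $r$ nonzero entries. Choose $\theta$ so that $\bar\theta:=\theta/(1-\theta)=\sqrt{\alpha\log n/((2r+1)T)}$. Then, under $P_{\alpha,w}$, `Share-`$\theta$ satisfies*

$$\mathbb E\,\mathcal R\le2\sqrt{(2r+1)\,\alpha T\log n}+(2r+1)\log n.$$

**Proof** Put $u_0=u_1$. Unrolling the update gives $v_t^+(i)=\sum_{s<t}u_s(i)K(s,t,i)$. Apply Lemma 2.2.1 with $c(s,t,i)=u_s(i)/u_t(i)$. Then $m_t^c=\sum_iw_ig_t(i)$, where $g_t(i)=v_t^+(i)/u_t(i)$ depends only on $y_1,\dots,y_t$. Jensen's inequality yields

$$\mathbb E\,\mathcal R\le\mathbb E\Big[\alpha\sum_{t<T}\log m_t^c+\log m_T^c+\sum_{(s,t,i)\in\sigma}\log\frac{u_t(i)}{u_s(i)}\Big]. \tag{2.10}$$

We bound these terms by adapting the Soft-Bayes analysis of Orseau *et al.* [2017]. Let $\gamma_t(i)=\log(1+\bar\theta g_t(i))\ge0$. We have $\log(u_{t+1}(i)/u_t(i))=\gamma_t(i)+\log(1-\theta)$ and $\log(1-\theta)\ge-\bar\theta$. Hence

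$$\sum_{j\le t}\gamma_j(i)\le\log n+\bar\theta t. \tag{2.11}$$

Let $B=\log n+\bar\theta T$, and let $\Gamma_t$ be the sum of $\gamma_t(i)$ over the support of $w$. Then $\sum_t\Gamma_t\le rB$. The segments are disjoint, so the last sum in (2.10) is at most $rB$. Also $u_T(i)\ge e^{-B}$, so $\log m_T^c\le B$.

On the support of $w$, the inequality $\log(1+x)\ge x/(1+x)$ gives $\gamma_t(i)\ge\bar\theta g_t(i)e^{-\Gamma_t}$. Therefore

$$\frac1{\bar\theta}\sum_iw_i\gamma_t(i)\ge m_t^ce^{-\Gamma_t}\ge1+\log m_t^c-\Gamma_t.$$

Summing over $t<T$ and using (2.11) gives $\sum_{t<T}\log m_t^c\le(\log n)/\bar\theta+rB$. Altogether $\mathbb E\,\mathcal R\le\alpha(\log n)/\bar\theta+(2r+1)B$. Now substitute $\bar\theta$. □

The expected loss of $P_{\alpha,w}$ exceeds that of the true expert path by at most the entropy of $\sigma$. This entropy is at most $(T-1)H(\alpha)+k\log r$. So for $k\gg r\log n$, `Share-`$\theta$ pays on average only once for each switch time, in contrast with (2.2).

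# Chapter 3. Limits of Generalization

`Learn-`$\alpha$ has a guarantee on every sequence, and one might hope for the same when $w$ is learned. There is no statistical obstacle. Equation (2.1) is a nonnegative combination of monomials in $w$ of degree at most $T$. By the usual portfolio argument, its uniform mixture over $w$ has regret at most $(n-1)\log(T+1)$ on every sequence. The obstacle is computational.

**Assumption (noisy parity).** Let $x\in\{0,1\}^d$ be a uniform secret. A sample is a pair $(a,\xi)$, where $a\in\{0,1\}^d$ is uniform and $\xi\in\{\pm1\}$ equals $(-1)^{\langle a,x\rangle}$ with probability $3/4$. No randomized algorithm running in time $2^{O(d^{2/3})}$ distinguishes, with advantage $1/3$, independent samples of this kind from uniform pairs.

For comparison, the algorithm of Blum *et al.* [2003] takes time $2^{O(d/\log d)}$.

## 3.1 Individual Sequences

**Theorem 3** *Fix a rational $\alpha\in(0,1)$ and constants $C,\delta>0$. Under the assumption, no learner running in time polynomial in $n$ and $T$ achieves*

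$$L_T(\mathtt{alg})\le\min_wL_T(\alpha,w)+n^CT^{1-\delta}$$

*with probability at least $2/3$ on each sequence. This holds even for binary outcomes and ordinary experts whose probabilities lie in $[1/4,3/4]$.*

Both endpoints must be excluded. At $\alpha=0$, Bayes' rule has regret $\log n$. At $\alpha=1$, the problem is that of universal portfolios.

**Proof** Let $\lambda=1-\alpha$ and $\ell=\lceil\sqrt d\,\rceil$. After padding with zeros, split $x$ and each $a$ into $\ell$ pieces $x_l,a_l$ of $\ell$ bits. Outcomes are $\pm1$. An expert "says $\mu$" if it gives outcome $y$ probability $(1+y\mu)/2$.

*The sequence.* There is an expert $0$, and an expert $(l,z,\tau)$ for each $l\le\ell$, $z\in\{0,1\}^\ell$ and $\tau=\pm1$. Put

$$\rho=\frac{\alpha}{12\ell},\qquad\eta=\frac{(\lambda^2\rho)^\ell}{8},$$

and let $h$ be the least integer with $\lambda^h\le\eta^2/4$. Each sample $(a,\xi)$ produces one block of rounds. Experts say $0$ unless stated otherwise.

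1. The block opens with $h$ idle rounds.
2. Expert $0$ says $\eta$. Call the outcome $y_0$.
3. For $l=1,\dots,\ell$ there are two rounds. In the first, expert $(l,z,\tau)$ says $\tau/2$, and the outcome is $y_l'$. In the second it says $(-1)^{\langle a_l,z\rangle}(y'_l\tau-\lambda/2)/3$, and the outcome is $y_l$.

All outcomes are fair coins, except that $y_\ell=(-1)^\ell\,\xi\,y_0\cdots y_{\ell-1}$.

*The comparator.* Let $w$ put mass $1/2$ on expert $0$ and mass $1/(4\ell)$ on each $(l,x_l,\pm1)$. Let $f$ be the unnormalized forward vector, doubled in every round, and let $Z$ be its total mass. A round multiplies each entry by $1+y\mu$, giving a vector $f^+$ of mass $Z+\Delta$. It then sets $f=\lambda f^++\alpha(Z+\Delta)w$.

Suppose $f=w$ just before step 2. Experts that have said only $0$ since then have entries $(Z-U)w_i$ for a common number $U$. Initially $U=0$, and each round replaces $U$ by $\lambda(U+\Delta)$. Step 2 has $\Delta=\eta y_0/2$.

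Consider pair $l$, and let $Z,U$ be the values before it. Its first round has $\Delta=0$. That round leaves expert $(l,x_l,\tau)$ with mass

$$\frac1{4\ell}\Big[Z\Big(1+\frac{\lambda y_l'\tau}2\Big)-\lambda U\Big(1+\frac{y_l'\tau}2\Big)\Big].$$

When we multiply by $y_l'\tau-\lambda/2$ and sum over $\tau$, the term in $Z$ cancels. The second round therefore has $\Delta=-\lambda\rho e_lU$, where $e_l=y_l(-1)^{\langle a_l,x_l\rangle}$. So the pair multiplies $U$ by $\lambda^2(1-\rho e_l)$. At the end of the block,

$$Z=1+\frac{\eta y_0}2\Big[1-\rho\sum_{l=1}^\ell\lambda^{2l}e_l\prod_{j<l}(1-\rho e_j)\Big]. \tag{3.1}$$

The bracket has absolute value at most $(1+\rho)^\ell\le2$, so $|Z-1|\le\eta$.

Given the sample, every proper subset of $y_0,\dots,y_\ell$ is uniform. Only the monomial containing all of them contributes to $\mathbb E(Z-1)$. For parity samples this gives

$$\mathbb E(Z-1)=\frac\eta2(\lambda^2\rho)^\ell\,\mathbb E\big[\xi(-1)^{\langle a,x\rangle}\big]=2\eta^2.$$

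Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain $\mathbb E\log Z\ge\eta^2$. Also $|\log Z|\le2\eta$.

*The test.* After the idle rounds, the normalized forward vector is at least $(1-\lambda^h)w$ in every entry. The forward update is linear and monotone. Over $N$ blocks, therefore,

$$\log\big(2^TP_{\alpha,w}(y)\big)\ge\sum_{j=1}^N\big(\log Z_j-\eta^2/2\big),$$

where the $Z_j$ are independent copies of (3.1). By Chebyshev's inequality, the sum is at least $N\eta^2/4$ except with probability $64/(N\eta^2)$.

Here $T=N(h+2\ell+1)$, and both $n$ and $1/\eta$ are $2^{O(\sqrt d\log d)}$. We can thus choose $N=2^{O(\sqrt d\log d)}$ with $N\eta^2/4\ge n^CT^{1-\delta}+1000$. On parity samples, the supposed learner then has $2^TQ(y)\ge10$ with probability at least $0.65$.

On uniform pairs, all outcomes are fair coins independent of the vectors $a$. Then $\mathbb E\,2^TQ(y)=1$, so the same event has probability at most $0.1$. The test takes time $2^{O(\sqrt d\log d)}$, contradicting the assumption. □

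## 3.2 Matrices of Rank Two

If a switch may remember one bit about the previous expert, even sequences drawn from the model become hard. This follows from the familiar parity construction [Mossel and Roch, 2005; Han *et al.*, 2024], which we adapt to our setting.

**Proposition 3.2.1** *Under the assumption, no polynomial-time learner has expected regret at most $n^CT^{1-\delta}$ for all sources whose transition matrix on experts has at most two distinct rows.*

**Proof** The experts are triples $(j,c,z)\in\{1,\dots,d\}\times\{0,1\}^2$, and the initial one is uniform. From $(j,c,z)$ the chain moves to $(j',c',z\oplus cx_j)$, with $j',c'$ uniform. The active expert emits $(j,c)$. Once every $d^2$ rounds it also emits $z$, flipped with probability $1/4$.

At such a round, $z=z_1\oplus\langle a,x\rangle$, where $a_j$ is the parity of the earlier bits $c$ emitted with index $j$. For polynomial $T$, with probability $1-o(1)$, every index occurs in each stretch before a readout. Given such indices, the vectors $a$ are independent and uniform. We can therefore simulate the source from parity samples, by drawing the indices and $z_1$, and then drawing the bits $c$ conditioned on the given vectors $a$.

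Uniform pairs yield instead an explicit law $P_0$ with fair readouts. Under it, $\Pr(Q/P_0\ge10)\le0.1$.

Under the true law $P$, the law of large numbers gives $\log(P/P_0)\ge T/(10d^2)$ with probability $1-o(1)$. Since $\mathbb E_P(Q/P)\le1$, the negative part of the regret has mean at most one. So the regret is at most $10(n^CT^{1-\delta}+1)$ with probability at least $0.9$. For $T$ a large enough polynomial in $d$, the event $Q/P_0\ge10$ distinguishes the two cases. □

# Chapter 4. Application to Piecewise Constant Sources

Consider coin flips whose bias is redrawn, with probability $\alpha>0$ after each flip, from a distribution $\nu$ on $[0,1]$. Both $\alpha$ and $\nu$ are unknown, and $\nu$ is unrestricted. Classical codes such as that of Willems [1996] fix a prior for the bias. Their bounds charge for every segment, and so grow linearly in $T$ at a fixed rate.

**Corollary 4.1** *There is a polynomial-time learner such that, with high probability over its seed, every source $P$ of this kind has $D(P\|Q)=O(\alpha^{-1}\log^2T)$.*

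**Proof** For $1\le L\le T$, define experts $i=0,\dots,L$. From the start of its segment, expert $i$ draws without replacement from an urn holding $i$ ones and $L-i$ zeros. After $L$ draws, or after an impossible history, it forecasts a fair coin. Run `Learn-`$(\alpha,w)$ for each $L$ and mix uniformly, at cost $\log T$.

Take $L=\min\{T,\lceil\alpha^{-1}\log T\rceil\}$ and $w_i=\int\binom Li\mu^i(1-\mu)^{L-i}\,d\nu(\mu)$. Given $S$, the first $L$ outcomes of every segment have the same law under $P$ and $P_{\alpha,w}$. Each later outcome adds at most $\log2$ to the relative entropy. The expected number of later outcomes is at most one, because either $L=T$ or $T(1-\alpha)^L\le1$.

Hence $D(P\|P_{\alpha,w})\le\log2$. Apply Theorem 1(c) with $n=L+1$. □

# Chapter 5. Conclusion

## 5.1 Summary

The rate and the prior of a switching source can be learned together in polynomial time, with regret of the optimal order. The learner never has to locate the switches. The proof uses only that the next switch is independent of the past. Under the noisy parity assumption, this guarantee extends neither to all sequences nor to switching matrices of rank two.

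## 5.2 Future Work

The constant in Theorem 1 is far from the $1/2$ of Proposition 2.5.1, and sampling makes the running time a large polynomial. It would be useful to combine the regret of Theorem 1 with a cost near that of Theorem 2. Our argument also does not cover experts with different switching rates, since past outcomes then carry information about the next switch.

# Appendix A. Proof of Main Theorem

We first analyze `Learn-`$w$ at a fixed rate, assuming (2.7) on every history. We then add the top level and the implementation.

We use three known facts about log-concave laws.

- A linear image of a log-concave law is log-concave (Prékopa's theorem). Point masses count as log-concave.
- A nonnegative log-concave variable satisfies $\mathbb EX^2\le2(\mathbb EX)^2$ [Karlin *et al.*, 1961].
- A real log-concave variable satisfies $\mathbb E(X-\mathbb EX)^3\le2(\operatorname{Var}X)^{3/2}$ [Bubeck and Eldan, 2015].

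**Lemma A.0.1** *Let $X\ge0$ be log-concave with mean $M$, and let $v=\operatorname{Var}\sqrt X$. Then $v\le M/2$ and $\operatorname{Cov}(X,\sqrt X)\le\sqrt{8M}\,v$.*

**Proof** We may assume $V=\operatorname{Var}X>0$. Hölder's inequality gives $M^3\le(\mathbb E\sqrt X)^2\,\mathbb EX^2$. Hence $(\mathbb E\sqrt X)^2\ge M/2$, which is the first claim.

Let $X'$ be an independent copy of $X$. By Cauchy–Schwarz and $(\sqrt X+\sqrt{X'})^2\le2(X+X')$,

$$\begin{aligned}4V^2=\big(\mathbb E(X-X')^2\big)^2&\le\mathbb E(\sqrt X-\sqrt{X'})^2\cdot2\,\mathbb E\big[(X-X')^2(X+X')\big]\\&=4v\big(4MV+2\,\mathbb E(X-M)^3\big).\end{aligned}$$

The third moment is at most $2V^{3/2}\le2MV$. Thus $V\le8Mv$, and $\operatorname{Cov}(X,\sqrt X)\le\sqrt{Vv}\le\sqrt{8M}\,v$. □

Let $I_t$ be the average of $G_t$ over the simplex, so that $I_1=1$.

**Lemma A.0.2** *On every outcome sequence, $12\log I_{T+1}\le1$.*

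**Proof** Put $M_t^-=m_t^-(\bar w_t)$ and $M_t=m_t(\bar w_t)$. By the definition of $\bar q_t$ and by (2.7),

$$M_t=M_t^-\,\frac{\bar q_t(y_t)}{q_t(y_t)}\le\Big(1+\frac1{3T}\Big)M_t^-. \tag{A.1}$$

If $M_t^-=0$, then $M_t=0$ and the inequality still holds.

Suppose $M_t\le3$. The variable $X=m_t(W)$, with $W\sim\pi_t$, is nonnegative and log-concave with mean $M_t$. Let $A=\mathbb E\sqrt X$ and $v=M_t-A^2$. The update (2.8) gives

$$\frac{I_{t+1}}{I_t}=1+\frac{\alpha_t}6(A-1)\ge\frac56,\qquad m_t(\bar w_{t+1})=M_t+\frac{\alpha_t}6\cdot\frac{\operatorname{Cov}(X,\sqrt X)}{I_{t+1}/I_t}.$$

By Lemma A.0.1 and $\sqrt{24}<5$, the last expression is at most $M_t+\alpha_tv$. Now (2.6) yields

$$M_{t+1}^-\le(1-\alpha_t)M_t+\alpha_t(1+v). \tag{A.2}$$

Since $v\le M_t/2$, this implies $M_{t+1}^-\le\max\{M_t,2\}$. We have $M_1^-=1$. By induction with (A.1), both $M_t^-$ and $M_t$ are at most $2(1+\frac1{3T})^t<3$ for every $t\le T$. So (A.2) holds in every round.

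Combining (A.2) with $\log u\le u-1$,

$$12\log\frac{I_{t+1}}{I_t}+M_{t+1}^--M_t\le\alpha_t(2A-1-M_t+v)=-\alpha_t(A-1)^2\le0.$$

By (A.1), $M_t-M_t^-\le1/T$. Sum over $t$ and use $M_1^-=M_{T+1}^-=1$. □

**Lemma A.0.3** *Let $R_0=31\,n\log(2+k/n)$. For every outcome sequence and every $w$,*

$$\prod_{t=1}^T\Big(1-\alpha_t+\alpha_t\sqrt{m_t(w)}\Big)\le e^{R_0/2}.$$

**Proof** Write $G=G_{T+1}$. Every point $u$ of the simplex has $\log G(u)\ge\sum_t\log(1-\alpha_t/6)\ge-k/5$. By log-concavity,

$$\log G\big((1-\epsilon)w+\epsilon u\big)\ge(1-\epsilon)\log G(w)-\epsilon k/5.$$

As $u$ varies, these points fill a fraction $\epsilon^{n-1}$ of the simplex. Lemma A.0.2 therefore gives

$$(1-\epsilon)\log G(w)\le\tfrac1{12}+(n-1)\log(1/\epsilon)+\epsilon k/5.$$

Take $\epsilon=1/(2+k/n)\le1/2$. Then

$$12\log G(w)\le24\big(n\log(2+k/n)+n/5\big)\le R_0.$$

Finally, $1+x\le(1+x/6)^6$ for $x\ge-1$. So the product in the statement is at most $G(w)^6$. □

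**Lemma A.0.4** *`Learn-`$w$, run at rate $\alpha$, satisfies $\mathbb E_{P_{\alpha,w}}e^{\mathcal R/3}\le e^{R_0/3}$ for every $w$.*

**Proof** Let $\Pi=\prod_{t\in S}m_t(w)$. Each $m_t(w)$ is almost surely positive, because the term of the active segment is. Lemma 2.2.1 gives $\mathbb E[e^{\mathcal R}/\Pi]\le1$.

Given $y_1,\dots,y_t$ and $S\cap\{1,\dots,t-1\}$, the event $t\in S$ has probability $\alpha_t$. The partial products of

$$\prod_{t=1}^T\frac{m_t(w)^{\mathbf 1\{t\in S\}/2}}{1-\alpha_t+\alpha_t\sqrt{m_t(w)}}$$

therefore form a martingale of mean one. By Lemma A.0.3, $\mathbb E\sqrt\Pi\le e^{R_0/2}$. Hölder's inequality now gives

$$\mathbb E\,e^{\mathcal R/3}\le\big(\mathbb E[e^{\mathcal R}/\Pi]\big)^{1/3}\big(\mathbb E\sqrt\Pi\big)^{2/3}\le e^{R_0/3}.\qquad\square$$

**The unknown rate.** A set $S$ with $j$ interior points has probability $\alpha^j(1-\alpha)^{T-1-j}$. This is unimodal in $\alpha$, with its mode on the grid. Hence $P_{\alpha,w}\le P'+P''$ pointwise, where $P'$ and $P''$ use the prior $w$ and the two grid rates adjacent to $\alpha$.

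Each of these rates has at most $k+1$ expected segments, and initial weight at least $(k+2)^{-2}$. Using $(p'+p'')^{4/3}\le2^{1/3}(p'^{4/3}+p''^{4/3})$ and Lemma A.0.4, the top-level mixture satisfies

$$\begin{aligned}3\log\mathbb E\,e^{\mathcal R/3}&=3\log\sum_yP_{\alpha,w}(y)^{4/3}Q(y)^{-1/3}\\&\le31\,n\log\Big(2+\frac{k+1}n\Big)+2\log(k+2)+4\log2.\end{aligned}$$

Put $F=n\log(2+k/n)$. The first term is at most $31(F+\frac12)$, and the second is at most $2F$. Since $F\ge2\log\frac52$, the total is at most $45F$. This proves (2.9).

Parts (a) and (b) follow from Jensen's and Markov's inequalities. For (c), assume $D(P\|P_{\alpha,w})<\infty$. The variational formula for relative entropy gives

$$\mathbb E_P\,\mathcal R/3\le D(P\|P_{\alpha,w})+R/3.$$

Combine this with $D(P\|Q)=D(P\|P_{\alpha,w})+\mathbb E_P\,\mathcal R$.

**The implementation.** It remains to achieve (2.7). We use the following sampling theorem [Applegate and Kannan, 1991; Lovász and Vempala, 2007]. Suppose $f$ is concave, $\Lambda$-Lipschitz and efficiently computable on the standard simplex in $\mathbb R^n$. Then the density proportional to $e^f$ can be sampled, within total variation $\epsilon$, in time polynomial in $n$, $\Lambda$ and $1/\epsilon$.

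Let $\mathbf e_i$ be the $i$th vertex. The map $w\mapsto(1-\epsilon)w+\epsilon\mathbf e_i$ takes the simplex onto $\{w_i\ge\epsilon\}$. It multiplies volume by $(1-\epsilon)^{n-1}$, and multiplies each factor of $G_t$ by at least $1-\epsilon$. Thus

$$\pi_t(w_i<\epsilon)\le(n+T)\epsilon. \tag{A.3}$$

In particular, $\bar w_t(i)\ge1/(4(n+T))$.

On the smaller simplex where every $w_i\ge\epsilon$, the partial derivatives of $\log G_t$ lie in $[0,T/(2\epsilon)]$. By (A.3), restricting to it discards mass at most $n(n+T)\epsilon$. Take $\epsilon$ inverse-polynomial and average independent samples. By Hoeffding's inequality, this estimates every $\bar w_t(i)$ within relative error $1/(100T)$, with failure probability $\zeta'$, in time polynomial in $n$, $T$ and $\log(1/\zeta')$.

Each value of $\bar q_t$ is a ratio of linear forms in $\bar w_t$ with nonnegative coefficients. It is therefore estimated within relative error $1/(40T)$. Mix the estimate with the uniform distribution at weight $1/(40T)$, and round to $O(\log(T|\mathcal Y|))$ bits. The result satisfies (2.7), and the rounding keeps every number in (2.3) of polynomial length.

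Use fresh random bits for each round and each rate, and set $\zeta'=\zeta/(T^2|\mathcal Y|^T)$. By a union bound, with probability at least $1-\zeta$, condition (2.7) holds for all rates, rounds and outcome histories. This proves Theorem 1. □
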